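\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A short proof of the quantum query bounds for four problems in density peak clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density peak clustering groups data by linking each element to its closest denser neighbor.
Sousa and Magano recently gave quantum query bounds for four problems in this setting: clustering, decision clustering, cluster counting, and heavy cluster counting.
We derive all four bounds, with their logarithmic factors, from a single quantum routine that estimates the bias of a coin.
We include the proof of that routine, and everything built on it is elementary.
For heavy cluster counting the shorter argument also gives a better bound, which depends neither on the number of clusters nor on the mass threshold.
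\end{abstract}

\maketitle

\section{Introduction}

Much of the cost of learning from a large unlabeled dataset goes into comparing its elements with one another.
A\"imeur, Brassard, and Gambs~\cite{ABG} asked how many of these comparisons a quantum computer can save in the following task.

\vspace{0.2cm}
\noindent\textbf{Clustering.} Given the distances within a dataset $S=\{x_1,\dots,x_N\}$, sort its elements into groups $C_1,\dots,C_K$ of similar ones.
\vspace{0.2cm}

Density peak clustering (DPC), due to Rodriguez and Laio~\cite{RL}, is one way to make this precise.
It gives each element a density and sends it to the closest element of greater density.
Classical DPC reads all $\Theta(N^2)$ distances.
Magano, Buffoni, and Omar~\cite{MBO} used quantum minimum finding~\cite{DH} to speed up a restricted task.

\vspace{0.2cm}
\noindent\textbf{Decision clustering.} Given two elements of $S$, tell whether one cluster contains both.
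\vspace{0.2cm}

Sousa and Magano~\cite{SM} then proposed to estimate all densities in advance, to additive error $\epsilon$, by amplitude estimation.
This gave them bounds for both tasks above and for two new ones.

\vspace{0.2cm}
\noindent\textbf{Cluster counting.} Compute $K$ exactly.

\vspace{0.2cm}
\noindent\textbf{Heavy cluster counting.} Let $K_m$ be the number of clusters whose mass $m_k=|C_k|/N$ exceeds $m$. Given $0<\eta<m\leq1$, return a number between $K_{m+\eta}$ and $K_{m-\eta}$.
\vspace{0.2cm}

\begin{table*}[!t]
\begin{ruledtabular}
\begin{tabular}{lcccc}
& Clustering & Decision clustering & Cluster counting & Heavy cluster counting\\[4pt]
\hline
\noalign{\vskip 4pt}
Ref.~\cite{SM}
& $\dfrac N\epsilon+N^{3/2}$
& $\dfrac N\epsilon+\sqrt N H$
& $\dfrac N\epsilon+\sqrt{NK(N-K+1)}$
& $\dfrac N\epsilon+\sqrt N H\left(\dfrac Km+\dfrac1{\eta^2}\right)$\\[10pt]
This work
& $\dfrac N\epsilon+N^{3/2}$
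& $\dfrac N\epsilon+\sqrt N H$
& $\dfrac N\epsilon+\sqrt{NK(N-K+1)}$
& $\dfrac N\epsilon+\sqrt N\min\left\{N,\dfrac H{\eta^2}\right\}$\\
\noalign{\vskip 4pt}
\end{tabular}
\end{ruledtabular}
\caption{\label{tab:main} Distance queries for the four problems, up to logarithms. Here $H$ is the length of the longest path of successive nearest-highers. In the second row the omitted factor is $\cO(\log N)$.}
\end{table*}

These four bounds, listed in Table~\ref{tab:main}, are the main result of Ref.~\cite{SM}, and we know of no other proof of them.
That proof rests on quantum search with an unknown number of solutions~\cite{BBHT}, on minimum finding~\cite{DH}, and on adapted versions of the Aaronson--Rall estimator~\cite{AR} and of exact counting~\cite{BHMT}.
It also needs a circuit that encodes densities as amplitudes, a norm approximation to an oracle for cluster centers, and a stopping rule based on the concentration of the Good--Turing estimator~\cite{MS}.

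In this work we prove the same result using only textbook amplitude estimation~\cite{BHMT}.
We keep the outline of Refs.~\cite{MBO,SM}: tabulate the densities, then follow paths or count cluster centers.
Three changes shorten the argument.

First, we find the closest denser element by a classical branch and bound in random order, which asks the quantum routine only yes-or-no questions.
This is an instance of Chan's reduction of optimization to decision~\cite{Chan}, and the probability $1/k$ in its analysis has a counterpart in Ref.~\cite{DH}.
Threshold searches were used for the same task in Ref.~\cite{qLUE}, with a binary search on the distance.

Second, to count clusters we pick a random element, run a fallible test of whether it is a center, and estimate the probability that the test says yes.
As is usual in quantum Monte Carlo~\cite{Montanaro}, amplitude estimation applies to this experiment as it stands.
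The error of the test only shifts a probability slightly, so no oracle has to be approximated.
We fix the precision with a rough first estimate, as in Refs.~\cite{BBHT,BHMT}.

Third, to count heavy clusters we take one sample of fixed size $\cO(\eta^{-2})$.
The folklore variance bound for an empirical distribution (see Ref.~\cite{Waggoner}) controls all masses at once.
This one-line computation replaces Appendices H--K of Ref.~\cite{SM} and removes the term $K/m$.

Sections~\ref{sec:model}--\ref{sec:mc} set up the model and the definitions.
Section~\ref{sec:pre} states the quantum routine, Section~\ref{sec:prim} turns it into two primitives for DPC, and Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:crit} deduces the speedup over DPC with exact densities.
Two short proofs are deferred to the appendices.

\section{Computational model}
\label{sec:model}

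We use the black-box model of Refs.~\cite{ABG,SM}.
Distances are finite bit strings, and the only access to them is the self-inverse unitary
\begin{equation}
O_d\ket b\ket i\ket j=\ket{b\oplus d(x_i,x_j)}\ket i\ket j .
\end{equation}
We count applications of $O_d$, called queries.
All other operations are free, including those that depend on classical data already obtained.
We assume $N\geq2$ and $0<\epsilon\leq1$.

\section{Density peak clustering}
\label{sec:dpc}

Fix a kernel $\chi$ with values in $[0,1]$, a scale $d_c$, and thresholds $\rho_c$ and $\delta_c$.
The \emph{density} of $x_i$ is
\begin{equation}
\label{eq:density}
\rho_i=\frac1N\sum_{j=1}^N\chi\big(d(x_i,x_j)/d_c\big).
\end{equation}
As in Ref.~\cite{SM}, DPC is run on a table of estimates $\tilde\rho_1,\dots,\tilde\rho_N$.
We call the table \emph{$\epsilon$-accurate} if its entries are distinct and $|\tilde\rho_i-\rho_i|<\epsilon$ for all $i$.
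The following notions all refer to the table.

The \emph{nearest-higher} $h_i$ is the element closest to $x_i$ among the $x_j$ with $\tilde\rho_j>\tilde\rho_i$, with ties broken by label.
We put $\delta_i=d(x_i,h_i)$, and $\delta_i=\infty$ for the densest element.\footnote{References~\cite{RL,SM} give the densest element its distance to the farthest element instead. The two conventions classify all elements alike, unless every element is at distance less than $\delta_c$ from the densest one. In that case theirs yields no root, no outlier, and no cluster. One call to Claim~\ref{claim:test} detects this case, within the cost and the failure probability allowed for the table in Claim~\ref{claim:table}.}
An element with $\delta_i\geq\delta_c$ is a \emph{root} (a cluster center) if $\tilde\rho_i\geq\rho_c$, and an \emph{outlier} otherwise.

The \emph{path} of an element starts there and moves from nearest-higher to nearest-higher until it meets a root or an outlier.
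Each root defines a \emph{cluster}, made of the elements whose paths end at it.
Thus $K$ is the number of roots.
We write $H$ for the largest number of elements on a path.
These paths, taken in the table and possibly ending at outliers, are also the ones that the algorithms of Ref.~\cite{SM} follow.

\section{Monte Carlo density estimation}
\label{sec:mc}

A \emph{coin of cost $q$} is a procedure that makes $q$ queries and outputs heads or tails.
It may be classical or quantum, and it may use randomness and measurements.
Its \emph{bias} $p$ is the probability of heads, and its \emph{angle} is the $\theta\in[0,\pi/2]$ with $p=\sin^2\theta$.

Sousa and Magano observed that Eq.~\eqref{eq:density} is an expectation.
In our terms, $\rho_i$ is the bias of a coin of cost one: choose $j$ uniformly, query $d(x_i,x_j)$, and output heads with probability $\chi(d(x_i,x_j)/d_c)$.

\section{Preliminaries on quantum algorithms}
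\label{sec:pre}

\subsection{Quantum amplitude estimation}

The only quantum algorithm we need is the following.
Its standard proof is given in Appendix~\ref{app:qae}.

\begin{theorem}[Amplitude estimation, \cite{BHMT}]
\label{thm:qae}
Let $0<\alpha\leq1$ and $0<\gamma\leq1/2$.
Given a coin of cost $q$ and angle $\theta$, a fixed number $\cO(q\alpha^{-1}\log(1/\gamma))$ of queries yields $\tilde\theta\in[0,\pi/2]$ such that $|\tilde\theta-\theta|\leq\alpha$ with probability at least $1-\gamma$.
\end{theorem}

We always take
\begin{equation}
\gamma=\frac1{100N^2},
\end{equation}
so that $\log(1/\gamma)=\cO(\log N)$.
If $|\tilde\theta-\theta|\leq\alpha$, then, as in Lemma~7 of Ref.~\cite{BHMT},
\begin{equation}
\label{eq:bias}
\begin{split}
|\sin^2\tilde\theta-p|&=|\sin(\tilde\theta-\theta)\sin(\tilde\theta+\theta)|\\
&\leq\alpha\min\{1,\ \sin2\theta+\alpha\}.
\end{split}
\end{equation}

\subsection{Existence test}

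The decision version of Grover's search~\cite{Grover} is a well-known special case.

\begin{claim}
\label{claim:test}
Fix $i$, a set $B$ of labels, and a condition on the pair $(j,d(x_i,x_j))$.
We can test whether some $j\in B$ meets the condition, with error probability at most $\gamma$.
The number of queries is $\cO(\sqrt{|B|}\log N)$ and depends only on $|B|$ and $N$.
\end{claim}

\begin{proof}
If $B$ is empty, answer no.
Otherwise consider the coin that checks the condition on a uniform $j\in B$.
Its angle is $0$ if the answer is no, and at least $|B|^{-1/2}$ if it is yes.
Estimate the angle to within $|B|^{-1/2}/3$.
\end{proof}

\section{Quantum primitives for clustering}
\label{sec:prim}

\subsection{Nearest-higher search}
\label{sec:nh}

Suppose the table is known and we want $h_i$.
The \emph{candidates} are the $x_j$ with $\tilde\rho_j>\tilde\rho_i$.
One candidate \emph{beats} another if it is closer to $x_i$, with ties broken by label.

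Place the candidates uniformly at random on distinct leaves of a complete binary tree with $n$ leaves, where $n$ is the power of two with $N\leq n<2N$.
Traverse the tree depth first, from left to right, remembering the best candidate found so far and its distance.
At the start we remember a dummy that every candidate beats.
At each node reached, use Claim~\ref{claim:test} to ask whether some candidate in its subtree beats the remembered one.
\begin{itemize}
\item If not, skip the subtree.
\item If so, call the node \emph{open}. At an open inner node, visit both children. At an open leaf, query the distance and remember this candidate.
\end{itemize}

At any given depth, the $k$th node is open with probability at most $1/k$, while the cost of a test falls geometrically with the depth.
Appendix~\ref{app:paths} adds up these costs and proves the following.

\begin{claim}
\label{claim:paths}
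Fix a table with distinct entries and a list of elements.
Let $L$ be the number of distinct elements on their paths, which need not be known.
With probability at least $0.86$, we find all these paths using $\cO(L\sqrt N\log N)$ queries.
\end{claim}

\subsection{Density estimation}

\begin{claim}
\label{claim:table}
With probability at least $0.99$, we obtain an $\epsilon$-accurate table using $\cO(N\epsilon^{-1}\log N)$ queries.
\end{claim}

\begin{proof}
Apply Theorem~\ref{thm:qae} with $\alpha=\epsilon/2$ to each of the $N$ coins of Section~\ref{sec:mc}.
By Eq.~\eqref{eq:bias}, this gives every $\rho_i$ to within $\epsilon/2$, except with probability $N\gamma\leq1/200$.
Move each estimate by less than $\epsilon/2$ to make them distinct.
\end{proof}

\section{Quantum speedup for clustering}
\label{sec:main}

We can now prove the result of Ref.~\cite{SM}, with an improved fourth bound.

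\begin{theorem}
\label{thm:main}
Each of the four problems has a quantum algorithm that, with probability at least $3/4$, computes an $\epsilon$-accurate table, solves the problem for the clusters of that table, and stops after
\begin{equation}
\label{eq:main}
\cO\left(\Big(\frac N\epsilon+\sqrt N\,W\Big)\log N\right)
\end{equation}
queries, where
\begin{equation*}
W=\begin{cases}
N&\text{(clustering)},\\
H&\text{(decision clustering)},\\
\sqrt{K(N-K+1)}&\text{(cluster counting)},\\
\min\{N,H/\eta^2\}&\text{(heavy cluster counting)}.
\end{cases}
\end{equation*}
The algorithms are given neither $H$ nor $K$.
\end{theorem}

Every algorithm begins with Claim~\ref{claim:table}, which accounts for the first term of Eq.~\eqref{eq:main} and for failure probability $0.01$.
We now fix the table and show that the second stage fails with probability at most $0.24$.

\subsection{Clustering}

Apply Claim~\ref{claim:paths} to all of $S$, so that $L=N$.
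The paths give the clusters.

\subsection{Decision clustering}

Apply Claim~\ref{claim:paths} to the two given elements, so that $L\leq2H$, and check whether their paths end at the same root.

Reference~\cite{SM} writes the second term of this bound as $\sqrt NH\log H$.
That form follows from ours: separating the cases $H\leq\sqrt N$ and $H>\sqrt N$ gives
\begin{equation}
\sqrt NH\log N\leq N\log N+2\sqrt NH\log H .
\end{equation}

\subsection{Cluster counting}

An element $x_i$ is a root exactly when $\tilde\rho_i\geq\rho_c$ and no $j$ satisfies
\begin{equation}
\tilde\rho_j>\tilde\rho_i\quad\text{and}\quad d(x_i,x_j)<\delta_c .
\end{equation}
Consider the following coin.
Choose $i$ uniformly, test for such a $j$ by Claim~\ref{claim:test} with $B=\{1,\dots,N\}$, and output heads if the test says no and $\tilde\rho_i\geq\rho_c$.
This coin has cost $\cO(\sqrt N\log N)$.
For each $i$ the test errs with probability at most $\gamma$, so the bias $p$ satisfies
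\begin{equation}
\label{eq:Np}
|Np-K|\leq N\gamma<\tfrac14 .
\end{equation}
It therefore suffices to estimate $Np$ to within $1/4$ and round.

Let $\theta$ be the angle of the coin, and let $\beta=N^{-1/2}$.
Use Theorem~\ref{thm:qae} to get an estimate $\theta_1$ within $\beta$ of $\theta$, and put $s=\sin2\theta_1+3\beta$.
Then
\begin{equation}
\label{eq:s}
\sin2\theta+\beta\leq s\leq\sin2\theta+5\beta .
\end{equation}
Use it again to get an estimate $\theta_2$ within $\alpha=1/(4Ns)$ of $\theta$.
Since $\alpha\leq\beta$, Eqs.~\eqref{eq:bias} and~\eqref{eq:s} give
\begin{equation}
|N\sin^2\theta_2-Np|\leq N\alpha s=\tfrac14 ,
\end{equation}
as required.
Both estimates succeed except with probability $2\gamma$.

By Eq.~\eqref{eq:Np},
\begin{equation}
\begin{split}
N\sin2\theta&=2\sqrt{Np\,(N-Np)}\\
&\leq2\sqrt{(K+1)(N-K+1)} .
\end{split}
\end{equation}
With Eq.~\eqref{eq:s}, this shows that $\beta^{-1}+\alpha^{-1}=\cO(\sqrt N+W)$.
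Multiplying by the cost of the coin gives $\cO((N+\sqrt NW)\log N)$ per repetition of the two estimates.
To avoid a second logarithm, we make one exception to our choice of $\gamma$: these two outer calls to Theorem~\ref{thm:qae} are run with failure probability $1/10$ each, while the test inside the coin keeps $\gamma=1/(100N^2)$.
The second stage then costs $\cO((N+\sqrt NW)\log N)$ queries and fails with probability at most $0.2$.
As $N\leq N/\epsilon$, this proves Eq.~\eqref{eq:main}.

\subsection{Heavy cluster counting}

Draw $t=\lceil10/\eta^2\rceil$ independent uniform elements of $S$ and apply Claim~\ref{claim:paths} to them, so that $L\leq\min\{N,tH\}$.
Let $\hat m_k$ be the fraction of the draws that lie in $C_k$.
Output the number of clusters with $\hat m_k>m$, that is, the number of roots reached more than $mt$ times.

Each $t\hat m_k$ is binomial with parameters $t$ and $m_k$, so
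\begin{equation}
\mathbb E\sum_{k=1}^K(\hat m_k-m_k)^2=\sum_{k=1}^K\frac{m_k(1-m_k)}t\leq\frac1t\leq\frac{\eta^2}{10}.
\end{equation}
By Markov's inequality, with probability at least $0.9$ we have $|\hat m_k-m_k|<\eta$ for every cluster, sampled or not.
Then every cluster of mass above $m+\eta$ is counted, and every counted cluster has mass above $m-\eta$.
So the output lies between $K_{m+\eta}$ and $K_{m-\eta}$.
The failure probability is at most $0.14+0.1$, and the proof of Theorem~\ref{thm:main} is complete.\hfill$\square$

\vspace{0.2cm}
The second stage here costs $\cO(\sqrt NH\eta^{-2}\log N)$ queries.
The corresponding term in Ref.~\cite{SM} is larger:
\begin{equation}
\sqrt NH\left(\frac Km+\frac1{\eta^2}\log\frac N\eta\right)\log\frac{HK}{m\eta}.
\end{equation}

\subsection{Higher confidence}

Any failure probability $\zeta\leq1/4$ can be reached at the price of a factor $\cO(\log(1/\zeta))$.
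Compute the table once, with failure probability $\zeta/(2N)$ per entry.
Then run $\cO(\log(1/\zeta))$ independent copies of the second stage, one query each in turn, until $70\%$ of them have stopped.
Each copy is correct and within budget with probability at least $0.76$.
By a Chernoff bound, at least $70\%$ of the copies are, except with probability $\zeta/2$.
In that event we stop within budget, and more than half of the answers received are correct.
Return their majority, or their median for the counting problems.

\section{Critical error}
\label{sec:crit}

The only guarantee proved for the estimates of Ref.~\cite{SM} is their additive error.
Accordingly, we take its \emph{critical error} $\epsilon_{\mathrm{crit}}$ to be the largest $\epsilon\leq1$ for which every $\epsilon$-accurate table yields the clusters of DPC with exact densities.
For $\epsilon\leq\epsilon_{\mathrm{crit}}$, Theorem~\ref{thm:main} thus solves all four problems for the exact clusters.
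If recovery is only assumed with high probability over the table, its failure probability is added to ours.

In all four cases $W\leq N$.
With $\epsilon=\epsilon_{\mathrm{crit}}$, each algorithm therefore uses $o(N^2)$ queries whenever
\begin{equation}
\epsilon_{\mathrm{crit}}=\omega\left(\frac{\log N}N\right).
\end{equation}
The saving is polynomial if $\epsilon_{\mathrm{crit}}\geq N^{-1+c}$ for a constant $c>0$.
This is the speedup condition of Ref.~\cite{SM}, and heavy cluster counting needs no further condition on $H$.
That paper also studies numerically which datasets meet the condition, a question we do not revisit.

\section{Conclusion}

The four bounds of Sousa and Magano follow from estimating the biases of three coins.
The first gives the densities.
The second answers existence questions, from which a classical search finds the nearest-highers.
The third runs one such test on a random element and gives the number of clusters.
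Heavy clusters need only a sample of $\cO(\eta^{-2})$ paths, however many clusters there are.

\appendix

\section{Proof of Theorem~\ref{thm:qae}}
\label{app:qae}

We follow the phase estimation argument of Ref.~\cite{BHMT}.

\begin{proof}
Keep the random choices and measurement outcomes of the coin in ancillas.
This gives a unitary $U$ with $q$ queries and a projector $P$ onto heads, such that $\ket\psi=U\ket0$ satisfies $\|P\ket\psi\|=\sin\theta$.
Let
\begin{equation}
G=U\big(2\dyad{0}-I\big)U^\dagger\,(I-2P).
\end{equation}
A controlled $G$ costs $2q$ queries, since only the two reflections need the control.
On the plane spanned by $P\ket\psi$ and $(I-P)\ket\psi$, the operator $G$ is a product of reflections in two lines at angle $\theta$, hence a rotation by $2\theta$.
So $\ket\psi$ is a sum of orthogonal eigenvectors with eigenvalues $e^{\pm2\mathrm i\theta}$.
(If $\theta$ is $0$ or $\pi/2$, then $\ket\psi$ is itself such an eigenvector.)

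Let $M=\lceil3\pi/\alpha\rceil$.
With $M-1$ controlled applications of $G$, prepare $M^{-1/2}\sum_{k=0}^{M-1}\ket kG^k\ket\psi$.
Measure the first register in the Fourier basis, with outcome $y\in\{0,\dots,M-1\}$.
Return $\tilde\theta=|\pi y/M|_\pi$, where $|z|_\pi$ is the distance from $z$ to $\pi\mathbb Z$.

By orthogonality, the law of $y$ is a mixture of its laws for the two eigenvectors, so we may fix the sign.
Put $\Delta_y=|{\pm\theta}-\pi y/M|_\pi$.
The triangle inequality gives $|\tilde\theta-\theta|\leq\Delta_y$.
Summing a geometric series, we find that the outcome $y$ has probability
\begin{equation}
\bigg|\frac1M\sum_{k=0}^{M-1}e^{2\mathrm ik\Delta_y}\bigg|^2
\leq\frac1{(M\sin\Delta_y)^2}
\leq\frac{\pi^2}{4M^2\Delta_y^2}.
\end{equation}
For each integer $r\geq3$, at most two outcomes have $r\leq M\Delta_y/\pi<r+1$.
Hence
\begin{equation}
\mathrm P\big[|\tilde\theta-\theta|>\alpha\big]\leq\sum_{r\geq3}\frac1{2r^2}\leq\frac14 .
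\end{equation}

Finally, take the median of an odd number $R$ of independent runs.
It is off by more than $\alpha$ only if at least half of the runs are, which has probability at most $2^R(3/16)^{R/2}=(3/4)^{R/2}$.
So $R=\cO(\log(1/\gamma))$ suffices.
\end{proof}

\section{Proof of Claim~\ref{claim:paths}}
\label{app:paths}

\begin{proof}
Suppose first that the tests never err, and consider one search as in Section~\ref{sec:nh}.
A skipped subtree contains no improvement.
So whenever a node is reached, the remembered candidate is the best one to the left of its subtree.
At the end it is $h_i$, and we also know $\delta_i$.
(If there is no candidate, then $\delta_i=\infty$.)

It follows that the $k$th node at depth $\ell$ is open only if its subtree holds the best candidate in the first $k$ subtrees at that depth.
By symmetry, this has probability at most $1/k$.
The expected number of open nodes at depth $\ell$ is thus at most $\sum_{k\leq2^\ell}1/k\leq\ell+1$.
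Every test but the first takes place at a child of an open node, and every other query at an open leaf.
The expected cost of the search is therefore
\begin{equation}
\cO\bigg(\sum_{\ell\geq0}(\ell+1)\sqrt{\frac n{2^\ell}}\,\log N\bigg)=\cO(\sqrt N\log N).
\end{equation}

Now follow the required paths, storing the results so that no element is searched twice.
This makes $L$ searches, on a set of elements that does not depend on the random placements.
By Markov's inequality, their total cost is $\cO(L\sqrt N\log N)$ except with probability $0.1$.

A run with the actual tests and the same placements agrees with this ideal run until some test errs.
There are at most $N$ searches, each on a tree with fewer than $4N$ nodes, and each test errs with probability at most $\gamma$ given the past.
So the two runs differ with probability at most $4N^2\gamma=0.04$.
The total failure probability is at most $0.14$.
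\end{proof}

\end{document}
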